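# Large-Scale Nonsmooth Optimization with Limited Memory: A Nearly Tight Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers for large-scale sparse learning, such as Lassplore, keep a few vectors in memory and adapt their steps by line search. The lower bounds that certify such methods as optimal hold only while the number of iterations is below the dimension $n$. Beyond that point cutting plane methods need far fewer iterations, but they store a matrix. In this paper, we show that for Lipschitz convex objectives, deterministic methods cannot replace this memory by adaptivity. For $M$ between $n$ and $n^2/\mathrm{polylog}\,n$, and accuracy $\epsilon\le n^{-1/2}/\mathrm{polylog}\,n$, every deterministic method with $M$ bits needs $\tilde\Omega(\min\{\epsilon^{-2},\,n^3/M\})$ exact first-order queries on the Euclidean ball. Thus the subgradient method is optimal among such methods, up to logarithmic factors, whenever $\epsilon\ge\sqrt{M/n^3}$. On the $\ell_1$-ball, the same holds for mirror descent when the memory is nearly linear and $\epsilon\ge 1/n$. This determines a region of the memory–query tradeoff asked for by Woodworth and Srebro. The main tool is a perturbation bound for the Gaussian measure of polyhedra, which lets an adversary keep changing the objective without contradicting any function value it has reported.

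**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization – Convex programming

**General Terms:** Algorithms, Theory

**Keywords:** First-order black-box methods, limited memory, $\ell_1$-ball constraint, line search, lower bounds

## 1. INTRODUCTION

First-order methods are the standard tool for high-dimensional learning because their iterations are cheap and their storage is small. A representative example is the Lassplore algorithm of Liu, Chen and Ye [8] for $\ell_1$-ball constrained logistic regression. It is deterministic, stores a constant number of vectors, and uses function values to enlarge or shrink its step. Nesterov's universal method [13] applies line search of this kind to nonsmooth objectives, where it attains the $O(\epsilon^{-2})$ complexity of the subgradient method.

These methods are called optimal because they match the lower bounds of Nemirovski and Yudin [11]. Those bounds require more dimensions than iterations. For Lipschitz objectives and $\epsilon\ll n^{-1/2}$, cutting plane methods need only $O(n\ln(1/\epsilon))$ queries, at the price of $\tilde O(n^2)$ bits of memory. One may therefore hope that a better line search, a momentum rule or a small bundle would improve on $\epsilon^{-2}$ with little memory. Woodworth and Srebro [15] formalized this question for deterministic methods and asked for the tradeoff between memory and queries.

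Several lower bounds have since been obtained. Marsden et al. [9] showed that $n^{1.25-\delta}$ bits force $\tilde\Omega(n^{1+4\delta/3})$ queries. Blanchard, Zhang and Jaillet [3] showed that deterministic methods with $n^{2-\delta}$ bits need $\tilde\Omega(n^{1+\delta/3})$ queries. Chen and Peng [6] treated randomized methods with subquadratic memory, and Menart, Nikolov and Shamir [10] recently strengthened these tradeoffs. To our knowledge, all these bounds are proved at accuracies where the subgradient method needs polynomially more queries, so none of them matches an algorithm. In the other direction, recursive cutting plane methods [4] improve on the subgradient method with the same memory when $\epsilon$ is exponentially small.

The closest results concern the *feasibility* problem, in which the oracle returns separating hyperplanes and no function values. There, the tradeoff $n^3/M$ is known [3], and Blanchard [2] proved that gradient descent is essentially optimal at linear memory; see also [16]. As stressed in [2], such bounds do not transfer to optimization. An optimization oracle must report values that agree with one convex function, and a line search exploits exactly these values.

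In this paper, we prove the lower bound $\tilde\Omega(\min\{\epsilon^{-2},n^3/M\})$ for deterministic optimization with exact values and subgradients, in the parameter range given in Theorem 2. At nearly linear memory, it extends the optimality of the subgradient method from $n$ iterations to about $n^2$ iterations. We obtain the same conclusion on the $\ell_1$-ball. The results concern general Lipschitz convex objectives. We make no claim about randomized methods, or about smooth objectives such as the logistic loss.

**Organization:** Section 2 defines the model and states the main theorem. Section 3 reviews the tools taken from earlier work, and Section 4 presents the perturbation bound. Section 5 constructs the hard function, Section 6 draws consequences, and Section 7 concludes. All proofs are in the Appendix.

## 2. OPTIMIZATION WITH LIMITED MEMORY

For $r\in\{1,2\}$, let $\mathcal F_r$ be the class of convex functions on $\mathbb R^n$ that are 1-Lipschitz with respect to $\|\cdot\|_r$. We consider

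$$\min_{\|x\|_r\le1} g(x),\qquad g\in\mathcal F_r. \tag{1}$$

Other radii and Lipschitz constants reduce to (1) by scaling. An *oracle* for $g$ is a fixed map $x\mapsto(g(x),g'(x))$ with $g'(x)\in\partial g(x)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_Z$ for the orthogonal projector onto $Z$, and $\gamma$ for the standard Gaussian measure. A tilde hides powers of $\ln n$.

### 2.1 The Model

**Definition 1.** [15] A *deterministic $M$-bit method* has states $\mu_s\in\{0,1\}^M$, with $\mu_1=0$, and follows the rules

$$x_s=\phi_s(\mu_s),\qquad \mu_{s+1}=\psi_s\big(\mu_s,g(x_s),g'(x_s)\big),$$

where $\phi_s$ and $\psi_s$ are arbitrary Borel maps. After $T$ queries it outputs $x_{T+1}$.

Queries may lie anywhere in $\mathbb R^n$, and the computation between two queries is unrestricted. Let $T_r(n,M,\epsilon)$ be the least number of queries with which such a method solves (1) to accuracy $\epsilon$, for every $g\in\mathcal F_r$ and every oracle for $g$. The following upper bounds are standard.

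**THEOREM 1.** [12, 15] *There is a constant $C$ such that, for $n\ge2$, $0<\epsilon\le1/2$ and $M\ge Cn\ln(n/\epsilon)$,*

$$T_2(n,M,\epsilon)\le C\epsilon^{-2},\qquad T_1(n,M,\epsilon)\le C\epsilon^{-2}\ln n.$$

### 2.2 The Main Result

**THEOREM 2.** *Let $n$ be sufficiently large, $n\le M\le n^2/\ln^8n$, and $0<\epsilon\le 1/(\sqrt n\,\ln^5n)$. Then*

$$T_2(n,M,\epsilon)\ \ge\ \frac1{\ln^{20}n}\,\min\Big\{\frac1{\epsilon^2},\ \frac{n^3}M\Big\}, \tag{2}$$

$$T_1(n,M,\epsilon)\ \ge\ \frac1{\ln^{20}n}\cdot\frac nM\,\min\Big\{\frac1{\epsilon^2},\ n^2\Big\}. \tag{3}$$

*More precisely, suppose a deterministic $M$-bit method makes fewer queries than the bound for $T_r$. Then there are a function $g\in\mathcal F_r$, equal to a maximum of finitely many linear functions, and an oracle for $g$, such that $g\ge0$ at every query and at the output, while the optimal value of (1) is below $-\epsilon$.*

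We have not optimized the logarithmic factors.

## 3. THE RESISTING ORACLE APPROACH

### 3.1 Earlier Constructions

The classical adversary [11] answers each query with a new direction $v_i$ that the method has not explored. After $m$ answers the method has made no progress, yet $\max_i\langle v_i,x\rangle$ is about $-1/\sqrt m$ at $x=-\sum_iv_i/\sqrt m$. The argument ends when the dimensions run out.

Marsden et al. [9] add a random matrix $B$, so that only queries close to $\ker B$ are useful. A method with little memory needs many queries to find new vectors of this kind. Each direction can then serve for a whole *stage* of $t$ queries. The directions may be chosen adaptively, as in [2, 3]. We use this architecture, and our Lemma 3 belongs to the line of orthogonal vector arguments in [2, 3, 6, 9, 10].

The remaining difficulty is consistency. A linear piece introduced in a later stage must lie below all the values reported so far. The usual remedy is to lower successive pieces by offsets and to make the term involving $B$ very steep, which costs polynomial factors in $\epsilon$. We use no offsets. In each stage we offer many candidate pieces and discard those that contradict the past. Section 4 shows that enough of them survive.

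### 3.2 Standard Tools

Besides Gaussian concentration and Azuma's inequality, we use three published results.

**(F1)** [5] Intersections of at most $F$ halfspaces in $\mathbb R^D$ have VC dimension $\Delta=O(DF\ln(2F))$. For any probability measure, an independent sample of size at least $(C/\rho)(\Delta\ln(2/\rho)+\ln(1/\delta))$ meets all such sets of measure at least $\rho$, with probability at least $1-\delta$.

**(F2)** [14] The centered Gaussian measure of an intersection of slabs $\{|\langle w,x\rangle|\le b\}$ is at least the product of their measures.

**(F3)** [7] For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\min}\ge\sqrt a-\sqrt b-\tau$ and $\sigma_{\max}\le\sqrt a+\sqrt b+\tau$ fails with probability at most $e^{-\tau^2/2}$.

## 4. A PERTURBATION BOUND FOR POLYHEDRA

Translating a set by a short vector changes its Gaussian measure moderately. For a polyhedron with normals $y_s$, a change $\theta_s$ of the right-hand sides is a translation of length at most $\eta$ exactly when $|\sum c_s\theta_s|\le\eta\|\sum c_sy_s\|$ for all $c$. Our perturbations need not satisfy this, since the past queries may span the whole space. The next lemma shows that it suffices to check *sparse* vectors $c$.

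**LEMMA 1.** *Let $p\ge2$ be an integer, $N\le e^p$, $y_1,\dots,y_N\in\mathbb R^D$, and*

$$C(b)=\{\xi:\ \langle\xi,y_s\rangle\le b_s\ \text{ for all } s\}.$$

*Suppose that $\gamma(C(b))\ge e^{-p}$, and that $\theta\in\mathbb R^N$ satisfies*

$$\Big|\sum_sc_s\theta_s\Big|\le\frac1{1296\,p}\Big\|\sum_sc_sy_s\Big\| \tag{4}$$

*for every $c$ with at most $5p$ nonzero entries. Then $\gamma(C(b-\theta))\ge e^{-11p^2}$.*

The bound does not depend on $D$ or on the angles between the normals. This matters because a line search produces nearly parallel normals, so $C(b)$ can be very thin.

## 5. THE PROPOSED CONSTRUCTION

Fix a method and parameters as in Theorem 2, and an integer $m$ with $1\le m\le n/p^{13}$, where

$$p=\lceil3\ln n\rceil,\qquad k=\lceil M/n\rceil,\qquad t=\lfloor n/(kp^5)\rfloor,\qquad N=mt,$$

$$q=5p,\qquad K=100\,k\,q(q+1),\qquad \alpha=p^{-3},\qquad \beta=6p/\sqrt n .$$

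There will be $m$ stages of $t$ queries each. All estimates below are for sufficiently large $n$. In particular,

$$k\le n/p^7,\qquad t\ge1,\qquad 2500p^2\le K\le3000kp^2,\qquad N\le n^2\le e^p/2. \tag{5}$$

Let $d=\lfloor n/2\rfloor$, and write $\xi=(\xi',\xi'')\in\mathbb R^d\times\mathbb R^n$. For $B\in\mathbb R^{d\times n}$, let $P$ be the orthogonal projector onto $\ker B$, and put $Yx=(Bx,\beta x)$. The hard function is

$$g(x)=\frac1G\sum_{a=1}^k\ \max_{h\in F_a}\langle h,x\rangle, \tag{6}$$

where each $F_a$ is a finite list of vectors of the form $h=\alpha v_i+Y^T\xi$. We take $G=10\sqrt{kn}$ for $r=2$, and $G=37pk$ for $r=1$.

### 5.1 The Candidate Pieces

The vectors $v_i$ and $\xi$ come from lists that are fixed before $B$. An answer of the oracle can therefore be described by a few indices.

**LEMMA 2.** *There are finite sets $\Xi_1,\dots,\Xi_k\subset\mathbb R^{d+n}$ and $V=-V\subset\mathbb R^n$ with the following properties.*

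*(a) $|\Xi_a|\le e^{12p^2}$, and $\Xi_a$ meets every intersection of at most $n^2$ closed halfspaces that has Gaussian measure at least $e^{-11p^2}$.*

*(b) For all choices of $\xi_a\in\Xi_a$, we have $\|\xi_a\|\le3\sqrt n$ and $\|\sum_a\xi_a\|\le3\sqrt{kn}$.*

*(c) $|V|\le e^{2pK}$, and $1/2\le\|v\|\le2$ for all $v\in V$.*

*(d) For every subspace $Z$ of dimension at most $K$ and every set $W$ of at most $e^{13p^2}$ vectors, some $v\in V$ satisfies*

$$\|P_Zv\|\le\beta,\qquad |\langle v,w\rangle|\le\beta\|w\|\quad\text{for all } w\in W. \tag{7}$$

### 5.2 The Queries of One Stage

**Definition 2.** A *context* consists of a stage number $i\le m$, a memory state at the start of that stage, and vectors $v_1,\dots,v_{i-1}\in V$.

A *run* from this context specifies a vector $v_i\in V$. For each of the $t$ steps and each $a\le k$, it also specifies an index $i_a\le i$ and a vector $\xi_a\in\Xi_a$. At that step, the query $x$ receives the answer $(\langle u,x\rangle,u)$, where

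$$u=\frac1G\sum_{a=1}^k(\alpha v_{i_a}+Y^T\xi_a).$$

Given $B$, we denote by $Q$ the finite set of all queries made in all runs from the context.

A run need not be consistent with any convex function. The next lemma is the only place where the memory bound is used. It says that the sparse combinations of possible queries that are close to $\ker B$ are all close to one small subspace.

**LEMMA 3.** *There is a matrix $B$ with the following properties.*

*(a) $\|B\|\le2$. Moreover, $\|B^T\xi'\|_\infty\le18p$ for all $\xi\in\bigcup_a\Xi_a$, and $\|Pv\|\ge1/4$ for all $v\in V$.*

*(b) For every context there is a subspace $Z$ of dimension at most $K$ such that*

$$\mathrm{dist}(x,Z)\le10\|Bx\| \tag{8}$$

*whenever $x$ is a linear combination of at most $q(q+1)$ elements of $Q$.*

Condition (4) also involves the queries of earlier stages. They are handled by a limited number of test vectors.

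**LEMMA 4.** *Fix a context, its subspace $Z$, and a set $X$ of at most $n^2$ points. There is a set $W_0$ of at most $qe^{5p^2}$ vectors with the following property. If $v\in V$ satisfies (7) for some $W\supseteq W_0$, then*

$$\alpha|\langle v,x\rangle|\le\frac{\|Yx\|}{1296\,p} \tag{9}$$

*for every linear combination $x$ of at most $q$ elements of $X\cup Q$.*

### 5.3 The Resisting Oracle

The adversary is given in Algorithm 1. Its coins serve only to prove that a good choice of signs exists.

---

**Algorithm 1** The Resisting Oracle

**Input:** the method, the sets of Lemma 2, the matrix of Lemma 3

**Output:** ordered lists $F_1,\dots,F_k$, initially empty

For $i=1,\dots,m$:

1. Take $Z$ and $W_0$ from Lemmas 3 and 4, for the current context and $X=\{x_s: s\le(i-1)t\}$.
2. Form $W$ by adding to $W_0$ the vectors $Pv_j$ for $j<i$, their sum, and $P\xi''$ for all $\xi\in\bigcup_a\Xi_a$.
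3. Choose $v\in V$ satisfying (7). Set $v_i=\pm v$ by a fair coin.
4. For each $a$, append to $F_a$ every vector $h=\alpha v_i+Y^T\xi$, with $\xi\in\Xi_a$, such that $\langle h,x_s\rangle\le b_{a,s}$ for all $s\le(i-1)t$.
5. For $s=(i-1)t+1,\dots,it$, receive $x_s$. For each $a$, let $h_a$ be the first maximizer of $\langle h,x_s\rangle$ in $F_a$, and set $b_{a,s}=\langle h_a,x_s\rangle$. Return the value $\sum_ab_{a,s}/G$ and the vector $\sum_ah_a/G$.

---

Step 3 is possible because $|W|\le qe^{5p^2}+m+ke^{12p^2}\le e^{13p^2}$. The lists are nonempty because every candidate is appended in the first stage.

By Step 4, a piece appended later never exceeds a value already reported. All answers therefore agree with the final function (6), under the fixed oracle that selects the first maximizer in each list. Also, the answers in each stage form a run, so the queries of that stage belong to $Q$.

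**LEMMA 5.** *For every outcome of the coins, $b_{a,s}\ge0$ for all $a\le k$ and $s\le N$.*

**LEMMA 6.** *For every outcome of the coins, $g\in\mathcal F_r$. For some outcome, there is a point $x^*$ with $\|x^*\|\le1$ and*

$$g(x^*)\le-\frac{k\alpha}{90\,G\sqrt m}. \tag{10}$$

Theorem 2 follows from these two lemmas by choosing $m$.

## 6. CONSEQUENCES

### 6.1 Matching Bounds

Theorems 1 and 2 together give the following.

**COROLLARY 1.** *Let $n$ be sufficiently large, $2Cn\ln n\le M\le n^2/\ln^8n$, and $\epsilon\le1/(\sqrt n\ln^5n)$.*

*(a) If $\epsilon\ge\sqrt{M/n^3}$, then $T_2(n,M,\epsilon)=\tilde\Theta(\epsilon^{-2})$.*

*(b) If $\epsilon\ge1/n$ and $M=\tilde O(n)$, then $T_1(n,M,\epsilon)$ and $T_2(n,M,\epsilon)$ are both $\tilde\Theta(\epsilon^{-2})$.*

This answers Question 1 of [15] in the stated region. That paper requires an unconstrained minimizer inside the ball. To meet this requirement, replace $g$ by $\max\{g,g(x^*)\}$, which changes none of the answers.

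For example, let $r=2$ and $\epsilon=n^{-1/2-\delta}$, with fixed $0<\delta<1/2$. Every memory size from $2Cn\ln n$ to $n^{2-2\delta}$ bits gives the same complexity $\tilde\Theta(n^{1+2\delta})$. With $\tilde O(n^2)$ bits, the complexity drops to $\tilde O(n)$ [15].

### 6.2 Line Search and Regularization

Part (b) covers any deterministic method that stores polylogarithmically many vectors with polylogarithmically many bits per entry. This includes momentum methods with any line search, conjugate subgradient methods, and limited-memory bundle or quasi-Newton methods. Each trial point of a line search counts as a query.

The bound also extends to objectives $g(x)+\frac\rho2\|x\|^2$ on $\mathbb R^n$, with $g\in\mathcal F_2$ and known $\rho>0$. A method for this problem can be simulated from an oracle for $g$ with no extra memory. For the function of Theorem 2, the regularized objective is nonnegative at the output, while homogeneity shows that its minimum is below $-\epsilon^2/(2\rho)$. Hence (2) also bounds the number of queries needed for accuracy $\epsilon^2/(2\rho)$.

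## 7. CONCLUSION

We have shown that the $\epsilon^{-2}$ complexity of Lipschitz convex optimization persists well beyond the dimension for deterministic methods with limited memory. Up to logarithmic factors, it holds for $n^3/M$ iterations on the Euclidean ball, and for $n^2$ iterations on the $\ell_1$-ball when the memory is nearly linear.

The proof uses determinism when it discards the pieces that contradict past queries. It uses nonsmoothness when it describes each answer by a few indices. It therefore leaves open whether the accelerated rate in [8] remains optimal beyond the dimension for smooth objectives. Our bounds also do not determine the tradeoff for $\epsilon<\sqrt{M/n^3}$.

## APPENDIX

**Proof of Theorem 1:** Round the entries of each subgradient toward zero to multiples of $\epsilon/(4n)$, and run dual averaging [12] on the rounded vectors. Use the Euclidean prox-function for $r=2$, and the entropy on the $2n$ vertices of the ball for $r=1$. The average regret is $O(T^{-1/2})$ and $O(\sqrt{\ln n/T})$, respectively, so it is at most $\epsilon/4$ for the stated $T$.

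Each query is determined by the sum of the rounded subgradients. Store this sum, together with the sum of the iterates rounded in the same way, and output the average of the rounded iterates. The two roundings add at most $3\epsilon/4$ to the error. The two sums occupy $O(n\ln(n/\epsilon))$ bits. $\square$

**Proof of Lemma 1:** Put $L=2p$, $\tau=1/(72p)$ and $\eta=\tau/18=1/(1296p)$.

*Step 1: averaging creates slack.* Let $z_0,z_1,\dots,z_{2L}$ be independent standard Gaussian vectors, and set $X_j=\sqrt{1-\tau^2}\,z_0+\tau z_j$ for $1\le j\le 2L$. Each $X_j$ is standard Gaussian, and they are independent given $z_0$. By Jensen's inequality, they all lie in $C(b)$ with probability at least $\gamma(C(b))^{2L}\ge e^{-4p^2}$.

Their mean equals $\lambda\xi$, where $\xi$ is standard Gaussian and $\lambda^2=1-\tau^2+\tau^2/(2L)$. In particular, $0\le1-\lambda\le\tau^2$. The vectors $u_j=(z_{2j}-z_{2j-1})/\sqrt2$, for $1\le j\le L$, are standard Gaussian and are independent of each other and of $\xi$. Define

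$$A(y)=\frac1L\sum_{j=1}^L|\langle u_j,y\rangle| .$$

The maximum of two numbers is their mean plus half their distance. Apply this to each pair $\langle X_{2j-1},y_s\rangle,\langle X_{2j},y_s\rangle$ and average over $j$. With probability at least $e^{-4p^2}$, we obtain

$$\lambda\langle\xi,y_s\rangle+\frac\tau{\sqrt2}A(y_s)\le b_s\quad\text{for all } s. \tag{11}$$

*Step 2: the slack is large outside a small subspace.* Start with $U=\{0\}$. While some $s$ has $A(y_s)<\mathrm{dist}(y_s,U)/6$, replace $U$ by $U+\mathbb Ry_s$. We bound the probability that this continues for $5p$ steps.

Fix a sequence of $5p$ indices whose vectors are linearly independent. Let $y_s$ be one of these vectors, at distance $\sigma>0$ from the span of the previous ones. Conditionally on the projections of the $u_j$ onto that span, the numbers $\langle u_j,y_s\rangle/\sigma$ are independent Gaussians of variance one. Their joint density is at most $(2\pi)^{-L/2}$. The $\ell_1$-ball of radius $L/6$ in $\mathbb R^L$ has volume $(L/3)^L/L!$. Hence the conditional probability that $A(y_s)<\sigma/6$ is at most

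$$\Big(\frac e{3\sqrt{2\pi}}\Big)^L\le e^{-L}.$$

A union bound over the sequences gives probability at most $(Ne^{-L})^{5p}\le e^{-5p^2}$.

We may therefore fix $u_1,\dots,u_L$ so that the procedure stops after fewer than $5p$ steps, and (11) holds for a set of $\xi$ of measure at least $e^{-4p^2}-e^{-5p^2}$. Let $S$ be the set of selected indices, $U$ the final subspace, and $w_s=y_s-P_Uy_s$. Then $A(y_s)\ge\|w_s\|/6$ for all $s$.

The set on which $\langle\xi,w_s\rangle>4p\|w_s\|$ for some $s$ has measure at most $e^{p-8p^2}\le e^{-5p^2}$. Consequently, the set $E$ of all $\xi$ with

$$\lambda\langle\xi,y_s\rangle+\frac\tau9\|w_s\|\le b_s,\qquad \langle\xi,w_s\rangle\le4p\|w_s\|\qquad\text{for all } s \tag{12}$$

satisfies $\gamma(E)\ge e^{-4p^2}-2e^{-5p^2}\ge e^{-5p^2}$.

*Step 3: the slack absorbs the perturbation.* The vectors $y_s$, $s\in S$, form a basis of $U$. Let $\zeta\in U$ satisfy $\langle\zeta,y_s\rangle=\theta_s$ for $s\in S$. Both $\zeta$ and each $w_s$ are combinations of at most $5p$ normals. Applying (4) to these combinations gives

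$$\|\zeta\|\le\eta,\qquad |\theta_s-\langle\zeta,y_s\rangle|\le\eta\|w_s\|\quad\text{for all } s.$$

Let $R=\lambda P_U+P_{U^\perp}$. For $\xi\in E$, (12) yields

$$\begin{aligned}\langle R\xi-\zeta,y_s\rangle+\theta_s&=\lambda\langle\xi,y_s\rangle+(1-\lambda)\langle\xi,w_s\rangle+\theta_s-\langle\zeta,y_s\rangle\\&\le b_s+\big(-\tau/9+4p\tau^2+\eta\big)\|w_s\|=b_s.\end{aligned}$$

Thus $RE-\zeta\subseteq C(b-\theta)$.

The map $R$ does not increase norms, and its determinant is at least $(1-\tau^2)^{5p}\ge1/2$. Hence $\gamma(RE)\ge\gamma(E)/2$. For any Borel set $F$, the Cauchy–Schwarz inequality gives

$$\gamma(F)=\int_{F-\zeta}e^{-\langle\zeta,\xi\rangle-\|\zeta\|^2/2}\,d\gamma(\xi)\le\gamma(F-\zeta)^{1/2}e^{\|\zeta\|^2/2}.$$

Taking $F=RE$, we conclude that $\gamma(C(b-\theta))\ge\frac14e^{-10p^2-\eta^2}\ge e^{-11p^2}$. $\square$

**Proof of Lemma 2:** Let the sets $\Xi_a$ be independent, each consisting of $\lfloor e^{12p^2}\rfloor$ independent standard Gaussian vectors. The polyhedra in (a) have VC dimension $e^{O(p)}$. By (F1) with $\delta=n^{-2}$, property (a) holds for all $a$ with probability $1-o(1)$.

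A standard Gaussian vector in $\mathbb R^{d+n}$ has norm above $3\sqrt n$ with probability at most $e^{-n}$. By (5), there are only $e^{o(n)}$ vectors $\xi_a$ and $k^{-1/2}\sum_a\xi_a$. So (b) holds with probability $1-o(1)$.

Let $V$ consist of $\lfloor e^{2pK}/2\rfloor$ independent $\mathcal N(0,I/n)$ vectors and their negatives. Since $pK=o(n)$, property (c) holds with probability $1-o(1)$.

For (d), consider the slabs $|\langle v,z\rangle|\le1/n$, for $z$ in an orthonormal basis of $Z$, and $|\langle v,w\rangle|\le\beta\|w\|$, for $w\in W$. Every point of their intersection satisfies (7). By (F2), the intersection has probability at least

$$(2\sqrt n)^{-K}\big(1-2e^{-18p^2}\big)^{|W|}\ge e^{-pK}.$$

By (F1), a sample of size $e^{pK+14p^2}$ meets all such intersections with probability $1-o(1)$. Our sample is larger, since $K\ge2500p^2$. $\square$

**Proof of Lemma 3:** Let $B$ have independent $\mathcal N(0,1/n)$ entries. We show that (a) and (b) hold with probability $1-o(1)$.

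(a) The bound $\|B\|\le2$ follows from (F3). Each entry of $B^T\xi'$ is a centered Gaussian of variance at most 9, so it exceeds $18p$ in absolute value with probability at most $2e^{-18p^2}$. There are at most $nke^{12p^2}$ such entries. Finally, $\ker B$ is a uniformly random subspace of dimension at least $n/2$. Hence $\|Pv\|<\|v\|/2$ has probability $e^{-\Omega(n)}$ for each $v$, while $|V|=e^{o(n)}$.

(b) Suppose that (b) fails for some context. Start with $Z_0=\{0\}$. For $j=1,\dots,100k$, choose $q(q+1)$ elements of $Q$, with repetitions allowed, whose span contains a vector violating (8) for $Z_{j-1}$. Add them to $Z_{j-1}$ to obtain $Z_j$. Each step is possible because $\dim Z_{j-1}\le K$. Thus, for every $j$,

$$\text{some } x\in Z_j \text{ satisfies }\ \mathrm{dist}(x,Z_{j-1})>10\|Bx\|. \tag{13}$$

The chosen elements are specified by a *description*, which consists of the context, $K$ runs, and one step in each run. The set of descriptions does not depend on $B$. The logarithm of its size is at most

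$$\ln m+M+2pKm+K\big(\ln t+2pK+kt\,(\ln m+12p^2)\big)\le2kn. \tag{14}$$

Here $M\le kn$, and the other terms are $O(kn/p)$ by (5), $m\le n/p^{13}$ and $kt\le n/p^5$.

Fix a description. Let $\Omega\subseteq\mathbb R^d$ be the span of the vectors $\sum_a\xi_a'$ that occur in its runs, so that $\dim\Omega\le Kt$. The answers in these runs depend on $B$ only through $P_\Omega B$. Condition on $P_\Omega B$. Then all the subspaces $Z_j$ are fixed, and $B'=P_{\Omega^\perp}B$ is still a Gaussian map into $\Omega^\perp$.

Now condition also on the restriction of $B'$ to $Z_{j-1}$. This determines the events (13) with smaller index. Let $\Pi$ project onto the orthogonal complement of $B'Z_{j-1}$ in $\Omega^\perp$. For $x\in Z_j$,

$$\|Bx\|\ge\|\Pi B'(x-P_{Z_{j-1}}x)\|.$$

On $Z_j\cap Z_{j-1}^\perp$, the map $\Pi B'$ is a matrix with independent $\mathcal N(0,1/n)$ entries. It has at most $q(q+1)$ columns and at least $d-Kt-K\ge0.4n$ rows. Event (13) is impossible if $Z_j=Z_{j-1}$. Otherwise it forces the smallest singular value of this matrix below $1/10$. By (F3) with $\tau=\sqrt n/2$, this has probability at most $e^{-n/8}$.

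All $100k$ events therefore occur with probability at most $e^{-12.5kn}$. A union bound using (14) completes the proof. $\square$

**Proof of Lemma 4:** Fix a set $O\subseteq X$ with $|O|\le q$. For each $Q'\subseteq Q$ with $|O|+|Q'|\le q$, choose a basis of $\mathrm{span}(O\cup Q')$ that is orthonormal for the inner product $\langle Yx,Yy\rangle$. Write each basis vector as

$$w=o(w)+c(w),\qquad o(w)\in\mathrm{span}\,O,\quad c(w)\in\mathrm{span}\,Q'.$$

As $Q'$ varies, the vectors $o(w)$ form a finite family in a space of dimension at most $q$. Choose from this family a basis $o(w_1),\dots,o(w_J)$ of its span with maximal volume, as in the barycentric spanners of [1]. By Cramer's rule, every member of the family has the form $o(w)=\sum_j\lambda_jo(w_j)$ with $|\lambda_j|\le1$.

Put $w_1,\dots,w_J$ into $W_0$, and do this for every $O$. There are at most $(n^2+1)^q\le e^{5p^2}$ sets $O$, which gives the bound on $|W_0|$.

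Let $w$ be any of the basis vectors for $O$, and set $y=w-\sum_j\lambda_jw_j$. The parts $o(\cdot)$ cancel, so $y$ is a combination of at most $q(q+1)$ elements of $Q$. Also $\|Yy\|\le q+1$. By (7) and (8),

$$|\langle v,y\rangle|\le\|v\|\,\mathrm{dist}(y,Z)+\|P_Zv\|\,\|y\|\le20\|By\|+\beta\|y\|\le21(q+1).$$

Moreover, $|\langle v,w_j\rangle|\le\beta\|w_j\|\le\|Yw_j\|=1$. Hence $|\langle v,w\rangle|\le21(q+1)+q\le25q$.

Any $x$ as in the lemma can be expanded in one of the chosen orthonormal bases. This gives $|\langle v,x\rangle|\le25q^{3/2}\|Yx\|$. Since $25q^{3/2}\alpha=O(p^{-3/2})$, inequality (9) follows for large $n$. $\square$

**Proof of Lemma 5:** Fix $a$, and write $b_s=b_{a,s}$ and $y_s=Yx_s$. Define

$$H_s=\{\xi:\ \langle\xi,y_j\rangle\le b_j\ \text{ for all } j\le s\},\qquad H_0=\mathbb R^{d+n}.$$

We claim that

$$\gamma(H_{s-1}\setminus H_s)\le e^{-p}\quad\text{for all } s\le N. \tag{15}$$

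Suppose that (15) fails for a query $s$ in stage $i$. Then, for some $\delta>0$, the polyhedron

$$H_{s-1}\cap\{\xi:\ \langle\xi,-y_s\rangle\le-b_s-\delta\}$$

has measure at least $e^{-p}$. Apply Lemma 1 to it, with $\theta_j=\alpha\langle v_i,x_j\rangle$ for $j<s$ and $\theta_s=-\alpha\langle v_i,x_s\rangle$. The points $x_1,\dots,x_s$ lie in $X\cup Q$, and (7) holds for either sign of $v_i$. Hence (9) gives (4).

The perturbed polyhedron has measure at least $e^{-11p^2}$. By Lemma 2(a), it contains some $\xi\in\Xi_a$. For $h=\alpha v_i+Y^T\xi$, this means that

$$\langle h,x_j\rangle\le b_j\quad(j<s),\qquad \langle h,x_s\rangle\ge b_s+\delta.$$

The first inequalities show that $h$ was appended to $F_a$ in Step 4 of stage $i$. The last one contradicts the definition of $b_s$ as a maximum over $F_a$. This proves (15).

Summing (15) gives $\gamma(H_N)\ge1-Ne^{-p}\ge1/2$. If some $b_s$ were negative, the set $\{\xi:\langle\xi,y_s\rangle\le b_s\}$, which contains $H_N$, would have measure below $1/2$. $\square$

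**Proof of Lemma 6:** The function $Gg$ is a maximum of linear functions with gradients $\sum_a(\alpha v_{i_a}+Y^T\xi_a)$. By Lemmas 2 and 3, $\|Y\|\le3$, and each gradient has Euclidean norm at most

$$2\alpha k+9\sqrt{kn}\le10\sqrt{kn}.$$

Its $\ell_\infty$-norm is at most $k(2\alpha+18p+3\beta\sqrt n)\le37pk$. Thus $g\in\mathcal F_r$.

Put $u_i=Pv_i$ and $S_i=u_1+\dots+u_i$. By Steps 2 and 3 of Algorithm 1,

$$|\langle u_i,S_{i-1}\rangle|=|\langle v_i,S_{i-1}\rangle|\le\beta\|S_{i-1}\|.$$

Since $\|u_i\|\le2$ and $2\beta\sqrt{5m}\le1$, induction gives $\|S_i\|^2\le5i$.

Because of the coins, the sums $\sum_{j>i}\langle u_i,v_j\rangle$ and $\sum_j\langle P\xi'',v_j\rangle$ are martingales in their upper limit. By (7), their increments are bounded by $2\beta$ and $3\beta\sqrt n=18p$, respectively. By Azuma's inequality, each of the bounds

$$\Big|\sum_{j>i}\langle u_i,v_j\rangle\Big|\le12p\beta\sqrt m,\qquad |\langle\xi'',S_m\rangle|\le108p^2\sqrt m$$

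fails with probability at most $2e^{-18p^2}$. There are at most $m+ke^{12p^2}$ such bounds, one for each $i$ and each $\xi\in\bigcup_a\Xi_a$. Some outcome of the coins therefore satisfies all of them, and we fix it.

Using $m\le n/p^{13}$, we obtain for every $i$

$$\langle v_i,S_m\rangle=\|u_i\|^2+\langle u_i,S_{i-1}\rangle+\sum_{j>i}\langle u_i,v_j\rangle\ge\frac1{16}-15p\beta\sqrt m\ge\frac1{20}.$$

Since $BS_m=0$, we also have

$$|\langle Y^T\xi,S_m\rangle|=\beta|\langle\xi'',S_m\rangle|\le648p^3\sqrt{m/n}\le648p^{-7/2}\le\frac\alpha{40}.$$

Every $h$ in every list thus satisfies $\langle h,S_m\rangle\ge\alpha/40$. The point $x^*=-S_m/\sqrt{5m}$ has norm at most one and satisfies (10). $\square$

**Proof of Theorem 2:** Suppose that the method makes $T<N=mt$ queries. Treat its output as query $T+1$, and pad with queries at the origin until there are $N$. Run Algorithm 1 with the coins of Lemma 6. By Lemma 5, $g$ is nonnegative at all the queries and at the output. It remains to choose $m$.

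For $r=2$, take

$$m=\Big\lfloor\min\Big\{\frac n{p^{13}},\ \frac k{n\epsilon^2p^7}\Big\}\Big\rfloor .$$

The assumption on $\epsilon$ gives $m\ge1$. By (10),

$$g(x^*)\le-\frac1{900p^3}\sqrt{\frac k{mn}}\le-\frac{\epsilon\sqrt p}{900}<-\epsilon .$$

Since $k\le2M/n$,

$$N\ge\frac n{4kp^5}\min\Big\{\frac n{p^{13}},\ \frac k{n\epsilon^2p^7}\Big\}\ge\frac1{8p^{18}}\min\Big\{\frac{n^3}M,\ \frac1{\epsilon^2}\Big\}.$$

For $r=1$, take

$$m=\Big\lfloor\min\Big\{\frac n{p^{13}},\ \frac1{n\epsilon^2p^9}\Big\}\Big\rfloor\ge1 .$$

The point $x^*/\sqrt n$ lies in the unit $\ell_1$-ball. By (10) and homogeneity,

$$g(x^*/\sqrt n)\le-\frac1{3330\,p^4\sqrt{mn}}\le-\frac{\epsilon\sqrt p}{3330}<-\epsilon .$$

In this case,

$$N\ge\frac1{8p^{18}}\cdot\frac nM\min\Big\{n^2,\ \frac1{\epsilon^2}\Big\}.$$

Finally, $8p^{18}\le\ln^{20}n$ for large $n$, which gives (2) and (3). $\square$
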